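# LIMIT LAW OF THE CROSS VALIDATORY NUMBER OF NEIGHBOURS IN SMOOTH NONPARAMETRIC REGRESSION: THE CRITICAL DIMENSIONS 3, 6 AND 12

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regression of $Y$ on $X\in\mathbb R^d$ is estimated from $n$ independent observations by averaging over the $k$ nearest neighbours. Let $\hat k$ minimize the leave-one-out criterion on a compact set $A$ with negligible boundary, and let $k^0$ minimize the mean integrated square error on $A$. We find the asymptotic law of $\hat k-k^0$ in every dimension. We assume that the regression, the design density $f$ and the conditional variance are twice continuously differentiable near $A$, the last two being positive there, that all conditional moments of $Y$ are bounded, and that the bias is nondegenerate.

For $d\le 11$ the difference has exact order $n^{(12-d)/(3d+12)}$. Its limit is a rescaled Chernoff law, with exactly two exceptions: $d=3$ when $\nabla f\ne0$ on a part of $A$ of positive volume, and $d=6$ when $\nabla f=0$ on such a part. We identify the limit in these cases too. For $d=12$ the asymptotic law is discrete. For $d\ge13$, and for no smaller $d$, cross validation returns the optimal integer itself with probability tending to one along a set of sample sizes of density one.

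**Key words and phrases:** Cross-validation, nonparametric regression, nearest neighbours, cube root asymptotics, Chernoff distribution, mutual neighbours.

**Classification:** 62G08, 62G20, 60F17

---

## 1. Introduction

Let $(X,Y)$, $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed in $\mathbb R^d\times\mathbb R$. The law $\mu$ of $X$ has a density $f$, and
$$r(x)=E(Y|X=x),\qquad \sigma^2(x)=\operatorname{Var}(Y|X=x).$$
The nearest neighbour estimate $r_n(x;k)$ is the average of the $Y_i$ attached to the $k$ sample points closest to $x$ in Euclidean distance. Let $r_{n,i}$ be the same estimate computed without the $i$-th observation.

Fix a compact set $A$ of positive volume whose boundary has volume zero, and a number $\lambda\in(0,1]$. The *cross validatory* number of neighbours $\hat k$ minimizes
$$CV(k)=n^{-1}\sum_{i=1}^n\big(Y_i-r_{n,i}(X_i;k)\big)^2\,1_A(X_i)\tag{1.1}$$
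over $\mathcal K_n=\{k:1\le k\le\lambda(n-1)\}$. The value $\lambda=1$ gives the unrestricted search. We compare $\hat k$ with the minimizers $k^*$ and $k^0$, over $\mathcal K_n$, of
$$I_n(k)=\int_A\big(r_n(x;k)-r(x)\big)^2f(x)\,dx\qquad\text{and}\qquad M_n(k)=E\,I_n(k).\tag{1.2}$$
Thus $k^*$ is best for the sample at hand and $k^0$ is best on average. In case of ties the smallest minimizer is taken.

Collomb, Sarda and Vieu (1985) proved the weak pointwise consistency of the cross validatory window estimate on the line, with the width searched among values of order $n^{-1/5}$. They combined the relation $\hat h/h^0\to1$ of Hall (1984) with a lemma that Collomb (1979) had devised for nearest neighbours. They observed that the theory for Lipschitz kernels does not cover a sharp cut-off, and they set aside the cross validation of $k$.

The estimate $r_n(\cdot\,;k)$ has a sharp cut-off as well. It also has two features that the window lacks: its parameter is an integer, and the relation "is a neighbour of" is not symmetric. Under smoothness conditions of the kind used in that paper, we determine how far $\hat k$ is from the optimum and how this affects the estimate at a point. All three features appear in the answer.

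## 2. Discussion and result

Li (1984, 1987) gave conditions for the consistency and the first order optimality of cross validated nearest neighbour estimates, in terms of the error at the design points. Ouyang, Li and Li (2006) studied cross validation for kernel-weighted nearest neighbour estimates. For a fixed design and sub-Gaussian errors, with no smoothness condition, Azadkia (2019) bounded the excess risk of $\hat k$ by $O_P((\log n/n)^{1/2})$. We know of no limit law for the minimizer of (1.1) in any dimension.

For smooth kernels the corresponding question is classical. On the line, the relative error of the cross validatory bandwidth is asymptotically normal and of order $n^{-1/10}$. See Hall and Marron (1987) for densities, Härdle, Hall and Marron (1988) for curve fitting, and Barreiro-Ures, Cao and Francisco-Fernández (2021) for a linearized criterion with random design. These proofs differentiate the criterion.

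The closest work without differentiability is that of Maillard (2021) on trigonometric series density estimates. He approximates the hold-out and incomplete $V$-fold criteria by a convex function plus a time-changed Brownian motion. We also study the criterion as a local process, and we use the cube root arguments of Chernoff (1964) and Kim and Pollard (1990).

Let $V$ be the volume of the unit ball. For $0<p\le1$ let $B_p(x)$ be a ball of centre $x$ and $\mu$-mass $p$, with $B_1(x)=\mathbb R^d$. Put
$$\Psi(p)=\int_A\big[E(Y|X\in B_p(x))-r(x)\big]^2f(x)\,dx .$$
With $\alpha=4/d$ and $\nabla^2$ the Laplacian, put
$$c_1=\int_A\sigma^2f,\qquad c_2=\int_A\frac{(\nabla^2r+2\nabla r\cdot\nabla\log f)^2}{4(d+2)^2(Vf)^{\alpha}}\,f,\qquad c_3=\int_A\sigma^4f .$$
Our conditions are the following.

(i) On an open set containing $A$, the functions $f,r,\sigma^2$ have two continuous derivatives, and $f$ and $\sigma^2$ are positive.

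(ii) $\sup_xE(|Y|^q\,|X=x)<\infty$ for every $q>0$.

(iii) $c_2>0$, and $\Psi>0$ on $(0,\lambda]$.

We shall see that $\Psi(p)\sim c_2p^\alpha$ as $p\to0$, so the second part of (iii) follows from the first when $\lambda$ is small. For $\lambda=1$ it says that averaging over a fixed fraction of the population never reproduces $r$ on $A$.

The two scales of the problem are
$$\kappa=\Big(\frac{c_1n^\alpha}{\alpha c_2}\Big)^{1/(1+\alpha)}\asymp n^{\frac4{d+4}},\qquad \ell=\Big(\frac{16\,c_3\,\kappa^4}{(1+\alpha)^2c_1^2\,n}\Big)^{1/3}\asymp n^{\frac{12-d}{3(d+4)}} .\tag{2.1}$$
The parabola through the values of $M_n$ at $k^0-1,k^0,k^0+1$ has leading coefficient $g_n$ and vertex $k^0+\theta_n$, where
$$g_n=\frac{M_n(k^0-1)+M_n(k^0+1)}2-M_n(k^0),\qquad\theta_n=\frac{M_n(k^0-1)-M_n(k^0+1)}{4g_n}.$$
For large $n$ these are well defined, with $g_n>0$ and $|\theta_n|\le1/2$.

We now define the limit for $d\le11$. Let $\xi,\Theta,N$ be independent, where $\xi$ has density $1_A\sigma^4f/c_3$, $\Theta$ is uniform on the unit sphere and $N$ is standard normal. Put $\pi_0=P(\nabla f(\xi)=0)$. For two unit balls whose centres are at distance one, let $\omega$ be the fraction of the first that lies outside the second. Define $D\in[0,\infty]$ by
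$$D=\lim_{n\to\infty}\begin{cases}\dfrac\kappa\ell\Big(\dfrac{\kappa}{nVf(\xi)}\Big)^{1/d}\,|\Theta\cdot\nabla\log f(\xi)|&\text{if }\nabla f(\xi)\neq0,\\[3mm] \dfrac{\sqrt{2\omega\kappa}}{\ell}\,|N|&\text{if }\nabla f(\xi)=0.\end{cases}\tag{2.2}$$
The first expression does not depend on $n$ when $d=3$, and the second does not when $d=6$.

Let $G$ be the continuous centred Gaussian process on $\mathbb R$ with $G(0)=0$ and
$$E\big(G(t)-G(s)\big)^2=\gamma(|t-s|),\qquad\gamma(t)=t+E(t-D)_+ .\tag{2.3}$$
Its existence is part of the proof. Let $Z$ be the minimizer of $t^2+G(t)$. Finally let $w$ be a two-sided standard Brownian motion. The minimizer $Z_0$ of $t^2+w(t)$ has Chernoff's law.

**Theorem.** *Suppose that (i), (ii) and (iii) hold.*

*(a) If $d\le11$, then*
$$\frac{\hat k-k^0}{\ell}\xrightarrow{\mathcal L}Z,\qquad\frac{k^*-k^0}{\ell}\xrightarrow{P}0,\qquad\frac{\kappa^2}{\ell^2}\Big(\frac{I_n(\hat k)}{I_n(k^*)}-1\Big)\xrightarrow{\mathcal L}\frac2d\,Z^2 .\tag{2.4}$$
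*The law of $Z$ is as follows.*

| $d$ | law of $Z$ |
|---|---|
| 1, 2 | $2^{1/3}Z_0$ |
| 3 | $2^{1/3}Z_0$ if $\pi_0=1$; otherwise not that of any multiple of $Z_0$ |
| 4, 5 | $(1+\pi_0)^{1/3}Z_0$ |
| 6 | $Z_0$ if $\pi_0=0$; otherwise not that of any multiple of $Z_0$ |
| 7, …, 11 | $Z_0$ |

*(b) If $d=12$, then $\ell$ is a constant, and the total variation distance between the laws of $\hat k-k^0$ and of*
$$\operatorname*{arg\,min}_{j\in\mathbb Z}\ \{(j-\theta_n)^2+\ell^{3/2}w(j)\}$$
*tends to zero.*

*(c) If $d\ge13$, then $P(|\hat k-k^0|\le1)\to1$ and*
$$P(\hat k=k^0)=P\big(N\le(1-2|\theta_n|)\,\ell^{-3/2}\big)+o(1).\tag{2.5}$$
*Along a set of sample sizes of natural density one,*
$$P(\hat k=k^0=k^*)\longrightarrow1 .\tag{2.6}$$
*The exceptional sample sizes cannot be removed: $\liminf P(\hat k=k^0)=1/2$.*

By (a) and (b), $\limsup P(\hat k=k^0)<1$ whenever $d\le12$. So 13 is the exact threshold for (2.6).

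The first part of the next statement measures the effect of cross validation at a fixed point. The second shows that the error of order $\ell$ is caused by minimizing a rough curve, and that the same curve allows a better choice.

**Corollary.** *Suppose that (i), (ii) and (iii) hold and that $d\le11$.*

*(a) For every $x\in A$, with $N$ independent of $Z$,*
$$\kappa\,\ell^{-1/2}\big(r_n(x;\hat k)-r_n(x;k^0)\big)\xrightarrow{\mathcal L}\sigma(x)\,|Z|^{1/2}N .$$

*(b) Let $\tilde k_R$ be the vertex of the parabola through the values of $CV$ at $\hat k$ and $\hat k\pm\lceil R(\hat k^4/n)^{1/3}\rceil$. For every $\delta>0$,*
$$\lim_{R\to\infty}\limsup_{n\to\infty}P(|\tilde k_R-k^0|>\delta\ell)=0 .$$

*Remark on the critical dimensions.* When $k$ reaches the rank of $X_l$ among the neighbours of $X_i$, the product of their two errors enters the criterion. It enters again when $k$ reaches the rank of $X_i$ among the neighbours of $X_l$. For a window these two entries are simultaneous. Here the delay is of order $\kappa^{3/4}$ where $f$ has a slope, and of order $\kappa^{1/2}$ where $f$ is flat. The scale $\ell\asymp\kappa^{1-d/12}$ meets these two orders at $d=3$ and $d=6$, and meets the spacing of the integers at $d=12$. For fixed ranks, mutual neighbour probabilities were studied by Schilling (1986) and Henze (1987).

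*Remark on the size of the error.* For $d=1$ the relative error of $\hat k$ has order $n^{-1/15}$, against $n^{-1/10}$ for smooth kernels. If $\sigma^2$ is constant on $A$, then $\ell^3$ is equivalent in probability to $16d^2\hat k^4/((d+4)^2n_A)$, where $n_A$ is the number of $X_i$ in $A$. For $d\le2$ and $7\le d\le11$, the theorem then gives asymptotic confidence intervals for $k^0$ that need no estimate of $r$ or $f$.

*Remark on the scope.* By (i), $A$ lies in the interior of the support of $X$. Boundary effects and rougher regressions change the order of the bias and are not treated here.

## 3. Proof

We expand $CV(k^0+j)-CV(k^0)$ into a parabola and one quadratic form in the errors $\varepsilon_i=Y_i-r(X_i)$. The remainder has to be negligible even for $j=\pm1$.

The letters $c,C$ denote positive constants. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$. We write $\zeta\prec a$ if, for every $\delta>0$, $|\zeta|\le n^\delta a$ w.o.p. These bounds are uniform in the parameters $k,j,x$, so they hold simultaneously for polynomially many values of them. Put
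$$\rho_k=(k/n)^{1/d},\qquad m(k)=k^{-1}+\rho_k^4,\qquad\eta=n^{-1/(10(d+4))},\qquad L=\max(\ell,1).$$
Note that $\rho_\kappa\asymp\kappa^{-1/4}\asymp\eta^{10}$.

### 3.1. Preliminary results

We use four known facts.

**(F1)** W.o.p., every ball $B$ contains $n\mu(B)+O(\sqrt{n\mu(B)}\log n+\log^2n)$ sample points. This follows from the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

**(F2)** For independent centred variables with uniformly bounded moments of each order, the $L_q$ norm of a linear form, or of a centred quadratic form, is at most $C_q$ times the Euclidean norm of its coefficients (Whittle, 1960). We apply this to the $\varepsilon_i$, given the design.

**(F3)** A quadratic form with zero diagonal, in independent standardized variables with bounded fourth moments, is asymptotically normal if the operator norm of its symmetric matrix is negligible against its standard deviation (de Jong, 1987, Theorem 5.2).

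**(F4)** If $H(0)=0$ and $E(H(j)-H(j'))^4\le C|j-j'|^2$ for integers $j,j'$, then $P(\max_{|j|\le J}|H(j)|\ge y)\le C'J^2/y^4$. Moreover, as $J\to\infty$, the linearly interpolated processes $J^{-1/2}H(Jt)$ are tight on compact intervals (Billingsley, 1968, §12).

The first lemma describes the risk. Its first order part is classical (see Mack, 1981). Put
$$\Pi_n(j)=[M_n(k^0+j)-M_n(k^0)]/g_n .$$

**Lemma 1.** *(a) We have $k^0\sim\kappa$, $M_n(k^0)\sim(1+1/\alpha)c_1/\kappa$ and $g_n\sim(1+\alpha)c_1/(2\kappa^3)$.*

*(b) For large $n$, uniformly in $|j|\le\eta\kappa$,*
$$\Pi_n(j)=j^2-2\theta_nj+o(j^2),\qquad\Pi_n(\pm1)=1\mp2\theta_n,\qquad\Pi_n(j)\ge j^2/4\ \text{ if }|j|\ge2 .$$
*Replacing $M_n$ by $M_{n-1}$ in the numerator changes $\Pi_n(j)$ by $O(|j|\kappa/n)$.*

*(c) Let $M$ be $M_n$ or $M_{n-1}$, with $n$ large. If $k\in\mathcal K_n$ and $|k-k^0|\ge\eta\kappa$, then $M(k)-M(k^0)\ge c\,\eta^2m(k)$.*

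*(d) The set $\{n:1-2|\theta_n|\le\delta\}$ has upper density at most $C\delta$. For infinitely many $n$, $1-2|\theta_n|\le C\kappa/n$.*

*Proof.* Put $\Phi(p)=\int_A\operatorname{Var}(Y|X\in B_p(x))f(x)\,dx$. Let $U_{k:n}$ denote uniform order statistics, with $U_{n+1:n}=1$. The ball around $x$ that reaches the $(k+1)$-th neighbour has mass distributed as $U_{k+1:n}$. Given this ball, the $k$ observations inside it form a sample from the conditional law. Hence
$$M_n(k)=E\Psi(U_{k+1:n})+k^{-1}E\Phi(U_{k+1:n}).\tag{3.1}$$

The functions $\Psi,\Phi$ are bounded and continuous on $(0,1]$. To study them near zero, consider the integrals, over $u$ in the unit ball, of $f$, $(r-r(x))f$ and $(\sigma^2+(r-r(x))^2)f$ evaluated at $x+tu$. For small $t$ they have two derivatives in $t$, jointly continuous in $(x,t)$. At $t=0$ the second integral vanishes with its first derivative, and its second derivative is $V(f\nabla^2r+2\nabla f\cdot\nabla r)/(d+2)$. The change of variable $p^{1/d}=t\,(\int f(x+tu)\,du)^{1/d}$ is $C^2$, with derivative $(Vf(x))^{1/d}$ at zero. It follows that, for $i=0,1,2$ and $p\to0$,
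$$p^i\frac{d^i}{dp^i}\big(\Psi-c_2p^\alpha\big)=o(p^\alpha),\qquad p^i\frac{d^i}{dp^i}\big(\Phi-c_1\big)=o(1).\tag{3.2}$$

For both choices of $M$, (3.1) gives $M(k)\sim c_1/k+c_2(k/n)^\alpha$ if $k/n\to0$, and $M(k)\to\Psi(p)>0$ if $k/n\to p\in(0,\lambda]$. This proves the first two claims of (a). It also shows that, for each fixed $\delta>0$ and large $n$,
$$M(k)-M(k^0)\ge c_\delta\,m(k)\qquad\text{if }k\in\mathcal K_n,\ |k-k^0|\ge\delta\kappa .\tag{3.3}$$

Let $\partial$ denote the forward difference in $k$, and write $\bar\psi_n(k)=E\psi(U_{k+1:n})$. Then
$$\partial\bar\psi_n(k)=\frac{E\psi'(U_{k+2:n+1})}{n+1},\qquad\bar\psi_{n-1}(k)-\bar\psi_n(k)=\frac{k+1}n\,\partial\bar\psi_n(k).$$
The first identity comes from integrating $\psi'(u)$ against $P(U_{k+1:n}\le u<U_{k+2:n})$. The second comes from deleting one of the $n$ points at random.

Let $k\sim\kappa$. At an exponentially small cost we may cut off $\Psi$ and $\Phi$ smoothly outside a neighbourhood of zero. Every fixed moment of $nU_{k:n}/k$, positive or negative, tends to one. So (3.2) and the first identity give
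$$\partial\bar\Psi_n\sim c_1\kappa^{-2},\qquad\partial^2\bar\Psi_n=\big((\alpha-1)c_1+o(1)\big)\kappa^{-3},\qquad\partial^i(\bar\Phi_n-c_1)=o(\kappa^{-i})\quad(i\le2).$$
With (3.1) and the second identity we obtain
$$\partial^2M_n(k)\sim(1+\alpha)c_1\kappa^{-3},\qquad\partial M_{n-1}(k)-\partial M_n(k)\sim\alpha c_1/(n\kappa^2).\tag{3.4}$$
These relations hold along every sequence $k\sim\kappa$. Hence they hold within a factor $3/2$ on a fixed range $|k/\kappa-1|\le\delta_0$, for large $n$.

The first relation gives the equivalent of $g_n$. The second differences of $\Pi_n$ are at least 1 on the fixed range, and are $2+o(1)$ for $|j|\le\eta\kappa$. By definition, $\Pi_n(0)=0$ and $\Pi_n(\pm1)=1\mp2\theta_n\ge0$. Summation now gives (b). The lower bound and the comparison with $M_{n-1}$ are valid on the whole fixed range, and together with (3.3) they give (c).

For (d), the inequality $1-2|\theta_n|\le\delta$ means that $|\partial M_n(k)|\le\delta g_n$ for $k=k^0$ or $k=k^0-1$. Let $n$ run over a block $[n_0,(1+\delta_1)n_0]$, with $\delta_1$ small and fixed. Only $O(\kappa)$ values of $k$ are involved, and they stay in the fixed range throughout the block. For each of them, (3.4) shows that $\partial M_n(k)$ decreases by at least $c/(n_0\kappa^2)$ at each step in $n$. So each $k$ accounts for at most $1+C\delta n_0/\kappa$ values of $n$. The total is $O(\kappa+\delta n_0)$, which proves the density bound.

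Finally, $k^0$ increases between $n-1$ and $n$ infinitely often. For such $n$ and $k=k^0-1$, convexity gives $\partial M_{n-1}(k)\ge0\ge\partial M_n(k)$. Then (3.4) gives $1+2\theta_n\le C\kappa/n$. ∎

We treat $CV$ and $I_n$ together. For $x\in A$, let $R_l(x)$ be the rank of $X_l$, by distance from $x$, among the sample points *different from $x$*. Set $R_l(X_l)=\infty$. Put
$$b_k(x)=\frac1k\sum_{R_l(x)\le k}\big(r(X_l)-r(x)\big),\qquad(W_k\varepsilon)(x)=\frac1k\sum_{R_l(x)\le k}\varepsilon_l .$$
Then $b_k+W_k\varepsilon$ is the leave-one-out error at a sample point and the ordinary error elsewhere.

Let $\nu$ be either $\nu_0=n\mu|_A$ or $\nu_1=\sum_i1_A(X_i)\delta_{X_i}$. We regard $W_k$ as an operator from $\mathbb R^n$ to $L_2(\nu)$, with operator norm $\|\cdot\|$ and Hilbert–Schmidt norm $\|\cdot\|_2$. Clearly $\|W_k\|\le\|W_k\|_2\le(n/k)^{1/2}$.

For $1\le|j|\le\eta\kappa$, the symbol $\Delta$ means the value at $k^0+j$ minus the value at $k^0$. Put $S_j=\Delta(kW_k)$. Each row of $S_j$ has $|j|$ nonzero entries, all equal to the sign of $j$, and
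$$k^0\,\Delta W=S_j-jW_{k^0+j}.\tag{3.5}$$

**Lemma 2.** *Let $k\le n^{10/11}$ and $1\le|j|\le\eta\kappa$. Let $x$ be a fixed point of $A$ or a sample point in $A$. Then*
$$\|W_k\|\prec1,\qquad b_k(x)\prec m(k)^{1/2},$$
$$\|S_j\|\prec(\eta\kappa|j|)^{1/2},\qquad\|\Delta W\|\prec(\eta|j|/\kappa)^{1/2},\qquad\Delta b(x)\prec(\eta|j|)^{1/2}/\kappa .$$
*The bounds on $b_k$ and $\Delta b$, multiplied by $n^{1/2}$, hold for their norms in $L_2(\nu)$.*

*Proof.* Put $\bar k=k+\log^3n$ and $h_k=C(\bar k/n)^{1/d}$, with $C$ large. On the event of (F1), the first $k$ neighbours of every $x\in A$ lie within distance $h_k$, and balls of radius $O(h_k)$ have $\nu$-mass $O(\bar k)$. So the columns of $W_k$ have $\nu$-integrals $O(\bar k/k)$. Its rows sum to one. The squared norm of an operator is at most the product of its largest absolute row sum and its largest absolute column integral (Schur's test). Hence $\|W_k\|\prec1$.

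Suppose that the entry $(x,l)$ of $S_j$ is not zero. By (F1), the ball of centre $x$ and radius $|x-X_l|$ has mass $(k^0/n)(1+O(\eta))$. Moving its centre to $X_l$ changes the mass by a factor $1+O(\rho_\kappa)$. So $x$ lies between two balls of centre $X_l$ and masses $(k^0/n)(1\pm C\eta)$. By (F1) again, this annulus has $\nu$-mass $O(\eta\kappa)$. Schur's test gives the bound on $S_j$, and (3.5) gives the bound on $\Delta W$.

Given $x$ and the distances from $x$ to the other sample points, their directions are independent. At distance $t$ the direction $u$ has density proportional to $f(x+tu)$. For small $t$, the variable $r(X_l)-r(x)$ is therefore $O(t)$ and has conditional mean $O(t^2)$. By Hoeffding's inequality, for $0\le k'<k$,
$$\sum_{k'<R_l(x)\le k}\big(r(X_l)-r(x)\big)\prec(k-k')\rho_k^2+(k-k')^{1/2}\rho_k .$$
The case $k'=0$ bounds $b_k(x)$. The analogue of (3.5) for $b$ then gives
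$$k^0\Delta b(x)\prec|j|\kappa^{-1/2}+|j|^{1/2}\rho_\kappa\prec(\eta|j|)^{1/2}.$$
Since $b_k$ is bounded, the last claim follows from Fubini's theorem and Markov's inequality. ∎

The next lemma controls the terms that depend on the design only.

**Lemma 3.** *Let $k\le n^{10/11}$. Let $\phi(x)$ be a function of $x$ and of the design points whose distance from $x$ is at most twice that of the $k$-th neighbour. Suppose that $|\phi|\le n^C$, and that $\phi(x)\prec a$ for $x$ as in Lemma 2, where $a\ge n^{-C}$ is not random. Then*
$$\int\phi\,d\nu-E\int\phi\,d\nu\prec a\,(nk)^{1/2}.$$

*Proof.* Fix $\delta>0$. Put $\phi'(x)=\phi(x)$ if $x$ has $k$ neighbours within $h_k$ and $|\phi(x)|\le n^\delta a$, and put $\phi'(x)=0$ otherwise. Cover $A$ by $O(n/\bar k)$ cubes $\Gamma$ from a grid of side $h_k$, and put
$$\zeta_\Gamma=1_{[\nu(\Gamma)\le C\bar k]}\int_\Gamma\phi'\,d\nu .$$
This variable is bounded by $Cn^\delta a\bar k$ and depends only on the points within $2h_k$ of $\Gamma$.

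If the sample size is Poisson with mean $n$, the $\zeta_\Gamma$ fall into $6^d$ families of independent variables. By Hoeffding's inequality, $\sum\zeta_\Gamma$ is then w.o.p. within $n^{2\delta}a(n\bar k)^{1/2}$ of a nonrandom number. The Poisson size equals $n$ with probability at least $cn^{-1/2}$, so the same is true for a sample of size $n$.

For that sample, $\sum\zeta_\Gamma=\int\phi\,d\nu+O(a)$ w.o.p., by (F1), the hypothesis and Markov's inequality. Since $\int\phi\,d\nu$ is polynomially bounded, the nonrandom number may be replaced by its expectation. ∎

The last lemma explains the variable $D$.

**Lemma 4.** *Let $k\sim\kappa$. Given $X_1=x$, let $x'$ be the $k$-th neighbour of $X_1$, and let $R'$ be the rank of $X_1$ among the neighbours of $x'$. For almost every $x\in A$,*
$$\frac{R'-k}{\kappa\,(\kappa/(nVf(x)))^{1/d}}\xrightarrow{\mathcal L}\Theta\cdot\nabla\log f(x)\quad\text{if }\nabla f(x)\ne0,\qquad\frac{R'-k}{\sqrt{2\omega\kappa}}\xrightarrow{\mathcal L}N\quad\text{if }\nabla f(x)=0 .$$

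*Proof.* Write $x'=x+tu$ with $|u|=1$. Then $t\sim(\kappa/(nVf(x)))^{1/d}\asymp\kappa^{-1/4}$ in probability, and $u$ converges in law to $\Theta$. Let $B,B'$ be the balls of radius $t$ around $x,x'$. Put
$$p=\mu(B),\qquad\omega_1=\mu(B\setminus B')/p,\qquad\omega_2=\mu(B'\setminus B)/p .$$
Both $\omega_1$ and $\omega_2$ tend to $\omega$ in probability.

The difference $R'-k$ is the number of the other $n-2$ points in $B'\setminus B$ minus their number in $B\setminus B'$. Given $x'$, these numbers are independent and binomial, with parameters $(n-1-k,\ \omega_2p/(1-p))$ and $(k-1,\ \omega_1)$. Since $p$ is distributed as $U_{k:n-1}$, the variable $k^{-1/2}[(n-1-k)p/(1-p)-k]$ is asymptotically standard normal. The conditional central limit theorem for the two binomials therefore gives
$$R'-k=k(\omega_2-\omega_1)+k^{1/2}N_n,$$
where $N_n$ is asymptotically centred normal with variance $\omega^2+\omega+\omega(1-\omega)=2\omega$.

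Next,
$$\omega_2-\omega_1=\mu(B')/\mu(B)-1=t\,u\cdot\nabla\log f(x)+O(t^2).$$
As $kt\asymp\kappa^{3/4}$, this proves the first case. At almost every point of $\{\nabla f=0\}$ the second derivatives of $f$ vanish too. There $k(\omega_2-\omega_1)=o_P(kt^2)=o_P(\kappa^{1/2})$, which proves the second case. ∎

### 3.2. Proof of the theorem

Put $J_\nu(k)=\int(b_k+W_k\varepsilon)^2d\nu$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\nu_1)$. Then $nI_n=J_{\nu_0}$, $EJ_{\nu_1}=nM_{n-1}$, and
$$n\,CV(k)=\langle\varepsilon,\varepsilon\rangle+J_{\nu_1}(k)-2\langle\varepsilon,b_k\rangle-2\langle\varepsilon,W_k\varepsilon\rangle .\tag{3.6}$$
The last form has zero diagonal. If $E'$ denotes expectation given the design, then
$$J_\nu(k)=\int\phi_k\,d\nu+2\,\varepsilon^TW_k^*b_k+(1-E')\,\varepsilon^TW_k^*W_k\varepsilon,\tag{3.7}$$
where
$$\phi_k(x)=b_k(x)^2+k^{-2}\sum_{R_l(x)\le k}\sigma^2(X_l).$$

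**Localization.** We claim that, for all $k\in\mathcal K_n$,
$$\big|CV(k)-n^{-1}\langle\varepsilon,\varepsilon\rangle-M_{n-1}(k)\big|+\big|I_n(k)-M_n(k)\big|\prec n^{-1/22}m(k).\tag{3.8}$$

First let $k\le n^{10/11}$. Since $\phi_k(x)\prec m(k)$, Lemma 3 bounds the fluctuation of $\int\phi_k\,d\nu$ by $m(k)(nk)^{1/2}$. By (F2) and Lemma 2, the last two terms of (3.6) and of (3.7) are $\prec(nm(k))^{1/2}+(n/k)^{1/2}$. This is at most $2m(k)(nk)^{1/2}$, because $km(k)\ge1$. Dividing by $n$ gives (3.8).

Now let $k>n^{10/11}$. Moving one design point changes $\phi_k(x)$ by $O(1/k)$ and affects at most one term of $\nu_1$. So it changes $\int\phi_k\,d\nu$ by $O(n/k)$. By the bounded differences inequality, the fluctuation of this integral is $\prec n^{3/2}/k$. The other four terms obey the same bound, by (F2), $b_k=O(1)$ and $\|W_k\|_2\le(n/k)^{1/2}$. Since $n^{1/2}/k\le n^{-9/22}$ and $m(k)\ge n^{-8/22}$, we obtain (3.8) again.

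We have $m(k^0)\le Cm(k)$ and $\eta^2\ge n^{-1/25}$. So (3.8) and Lemma 1(c) show that, w.o.p.,
$$|\hat k-k^0|\le\eta\kappa\qquad\text{and}\qquad|k^*-k^0|\le\eta\kappa .\tag{3.9}$$

**Local expansion.** Let $1\le|j|\le\eta\kappa$ and put $a_j=(\eta n|j|)^{1/2}/\kappa$. By Lemma 2,
$$\Delta\phi(x)\prec\kappa^{-1/2}(\eta|j|)^{1/2}\kappa^{-1}+|j|\kappa^{-2}\prec(\eta|j|)^{1/2}\kappa^{-3/2}.$$
Lemma 3, with $k=2k^0$, shows that the fluctuation of $\int\Delta\phi\,d\nu$ is $\prec a_j$. Write $|\cdot|$ for the norms of $\mathbb R^n$ and $L_2(\nu)$. Lemma 2 also gives $|\Delta b|\prec a_j$ and
$$|\Delta(W^*b)|\le\|\Delta W\|\,|b_{k^0}|+\|W_{k^0+j}\|\,|\Delta b|\prec a_j,$$
$$\|\Delta(W^*W)\|_2\le\|\Delta W\|\big(\|W_{k^0}\|_2+\|W_{k^0+j}\|_2\big)\prec a_j .$$
Moreover $(|j|/k^0)\|W_{k^0+j}\|_2\le Ca_j$.

Insert (3.5) in (3.6), and apply (F2). Apart from the means, every increment in (3.6) and (3.7) is $\prec a_j$, with the single exception of $-2Q(j)/k^0$, where
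$$Q(j)=\langle\varepsilon,S_j\varepsilon\rangle,\qquad Q(0)=0 .$$

By (2.1) and Lemma 1(a), $g_n\ell^{3/2}\sim2(c_3/n)^{1/2}/\kappa$. Put
$$H_n(j)=-\frac{2Q(j)}{nk^0g_n\ell^{3/2}}=-(1+o(1))\frac{Q(j)}{(nc_3)^{1/2}} .$$
Passing from $M_{n-1}$ to $M_n$ costs $O(|j|\kappa/n)=o(\ell^{3/2}|j|^{1/2})$, by Lemma 1(b). Since $\eta$ is a negative power of $n$, we have proved that
$$[CV(k^0+j)-CV(k^0)]/g_n=\Pi_n(j)+\ell^{3/2}\big(H_n(j)+|j|^{1/2}o_P(1)\big),\tag{3.10}$$
$$[I_n(k^0+j)-I_n(k^0)]/g_n=\Pi_n(j)+\ell^{3/2}|j|^{1/2}o_P(1),\tag{3.11}$$
where the terms $o_P(1)$ are uniform in $|j|\le\eta\kappa$.

The matrix of $Q(j)-Q(j')$ has zero diagonal and at most $n|j-j'|$ nonzero entries, all of modulus one. By (F2), $H_n$ satisfies the hypothesis of (F4). Summing over dyadic ranges of $|j|$, we get for $R\ge2$
$$P\big(\ell^{3/2}|H_n(j)|\ge j^2/8\ \text{ for some }RL\le|j|\le\eta\kappa\big)\le CR^{-6}.$$
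Since $\Pi_n(j)\ge j^2/4$ on this range, (3.9)–(3.11) give
$$\hat k-k^0=O_P(L),\qquad k^*-k^0=O_P(L).\tag{3.12}$$

**The Gaussian limit.** Let $j'<j$ be $O(L)$, and let $\mathcal E=\{k^0+j'+1,\dots,k^0+j\}$. Given the design, the variance of $Q(j)-Q(j')$ is $\int\phi\,d\nu_1$, where
$$\phi(X_i)=\sigma^2(X_i)\sum_{l:\,R_l(X_i)\in\mathcal E}\sigma^2(X_l)\Big(1+1_{[X_l\in A,\ R_i(X_l)\in\mathcal E]}\Big).$$
This function is $O(L)$ and is local in the sense of Lemma 3, with $k=2k^0$. So the conditional variance differs from its mean by a term $\prec L(n\kappa)^{1/2}$, which is $o_P(nL)$.

Almost every $x\in A$ is an interior point, and in the notation of Lemma 4, $x'\to x$ in probability. The mean of the conditional variance is therefore
$$n\int_A\sigma^4(x)f(x)\sum_{k\in\mathcal E}\big(1+P(R'\in\mathcal E\,|\,X_1=x)\big)\,dx+o(nL).\tag{3.13}$$

Let $d\le11$, $j'=\ell s+O(1)$ and $j=\ell t+O(1)$. By Lemma 4, $(R'-k)/\ell$ converges in law in $[-\infty,\infty]$ to a variable $D_x$. The mixture of the laws of $|D_x|$ over $x=\xi$ is the law of $D$. By dominated convergence,
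$$\ell^{-1}\sum_{k\in\mathcal E}P(R'\in\mathcal E\,|\,X_1=x)\longrightarrow\int_s^tP(s<u+D_x<t)\,du=E(t-s-|D_x|)_+ .$$
So (3.13) equals $n\ell c_3(\gamma(t-s)+o(1))$.

If $d\ge12$ and $j,j'$ are fixed, then $|R'-k|\to\infty$ in probability, and (3.13) equals $nc_3(j-j'+o(1))$.

The variances of the increments determine all the covariances. By Lemma 2, a fixed linear combination of the variables $L^{-1/2}H_n(j)$, with $j=O(L)$, is a quadratic form whose matrix has operator norm $\prec(\kappa/n)^{1/2}$. W.o.p. it involves only points near $A$, where $\sigma$ is bounded below. If its limiting variance is positive, (F3) applies given the design. Otherwise the combination tends to zero in probability.

With (F4) we conclude as follows. For $d\le11$, the process $G$ exists, and after linear interpolation
$$\ell^{-1/2}H_n(\ell\,\cdot)\xrightarrow{\mathcal L}G\quad\text{uniformly on compact sets.}\tag{3.14}$$
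For $d\ge12$, the finite-dimensional laws of $H_n$ converge to those of $w$ on $\mathbb Z$.

**Proof of (2.4).** The bound in (F4) passes to the limit:
$$P\Big(\sup_{|t|\le T}|G(t)|>y\Big)\le CT^2/y^4 .\tag{3.15}$$
In particular $G(t)=o(|t|)$ almost surely as $|t|\to\infty$, so $t^2+G(t)$ attains its minimum. A continuous Gaussian process with nondegenerate increments has almost surely at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). So $Z$ is well defined.

Divide (3.10) and (3.11) by $\ell^2$ and put $j=\ell t$. The two processes converge on compact sets to $t^2+G(t)$ and to $t^2$. By (3.12), their minimizers converge to $Z$ and to $0$. Then (3.11) gives
$$I_n(\hat k)-I_n(k^*)=g_n\big((\hat k-k^0)^2+o_P(\ell^2)\big).$$
By (3.8), $I_n(k^*)/M_n(k^0)\to1$ in probability. By Lemma 1(a), $g_n/M_n(k^0)\sim\alpha/(2\kappa^2)$. This proves (2.4).

**Proof of the table.** The first expression in (2.2) tends to $0$ for $d<3$ and to $\infty$ for $d>3$. The second tends to $0$ for $d<6$ and to $\infty$ for $d>6$. Put $\tau=1+P(D<\infty)$. Then
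$$\gamma(t)=\tau t-E[\min(t,D);\,D<\infty].\tag{3.16}$$
If $D$ takes only the values $0$ and $\infty$, then $G$ has the law of $\tau^{1/2}w$. Brownian scaling shows that $Z$ has the law of $\tau^{1/3}Z_0$. This gives all the Chernoff entries of the table.

In the two remaining cases, $\bar D=E[D;\,D<\infty]$ is finite and positive. Groeneboom (1989, Corollary 3.4) gives $\log P(Z_0>t)=-\frac23t^3+O(t)$. It is therefore enough to prove that, as $t\to\infty$,
$$-\frac{2t^3}{3\tau}(1+o(1))\le\log P(Z>t)\le-\frac{2t^3}{3\tau}-\Big(\frac{\bar D}{\tau^2}+o(1)\Big)t^2 .\tag{3.17}$$
Indeed, the cubic term leaves $\tau^{1/3}Z_0$ as the only possible multiple, and the quadratic term excludes it.

For $u>0$ put $F(u)=u^{-1}\int_0^u(G(s)-G(u))\,ds$. By (3.16),
$$\operatorname{Var}F(u)=\frac1u\int_0^u\gamma(s)\,ds-\frac1{2u^2}\int_0^u\!\!\int_0^u\gamma(|s-s'|)\,ds\,ds'=\frac{\tau u}3-\frac{\bar D}2+o(1).$$
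If $Z=u$, then $G(s)-G(u)\ge u^2-s^2$ for all $s$, so that $F(u)\ge2u^2/3$. Hence
$$P(Z>t)\le P\Big(\sup_{u\ge t}F(u)/u^2\ge2/3\Big).$$
By (3.15) on dyadic intervals, this supremum has expectation $O(t^{-3/2})$. The largest variance of $F(u)/u^2$ for $u\ge t$ is $t^{-4}(\tau t/3-\bar D/2+o(1))$. The Gaussian concentration inequality for suprema gives
$$\log P(Z>t)\le-\frac{\big(2/3-O(t^{-3/2})\big)^2\,t^4}{2\big(\tau t/3-\bar D/2+o(1)\big)},$$
which is the upper bound in (3.17).

For the lower bound, fix $\delta\in(0,1)$ and put $\Lambda=2(1+\delta)TF(T)/\tau$. Its variance $v$ is equivalent to $4(1+\delta)^2T^3/(3\tau)$ as $T\to\infty$. By (3.16), the covariance function of $G$ differs from that of $\tau^{1/2}w$ by a bounded function. Under the probability $e^{\Lambda-v/2}dP$, the process $G$ is therefore shifted by
$$E[\Lambda G(s)]=-(1+\delta)\min(s_+,T)^2+O(T),$$
uniformly in $s$.

Under this probability, $s^2+G(s)$ equals $-\delta T^2+O_P(T)$ at $s=T$, and its infimum over $s\le(1-\delta)T$ is at least $-\delta(1-\delta)^2T^2-O_P(T)$. Also $\Lambda=v+O_P(T^{3/2})$. So the event $\{Z>(1-\delta)T,\ \Lambda\le v+T^2\}$ has probability tending to one. Returning to $P$ gives
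$$\log P\big(Z>(1-\delta)T\big)\ge-v/2-T^2-o(1).$$
Letting $\delta\to0$ completes the proof of (3.17) and of part (a).

**Proof of (b).** Take any subsequence along which $\theta_n\to\theta$. The process (3.10) converges in finite-dimensional law to $j^2-2\theta j+\ell^{3/2}w(j)$, which almost surely has a unique minimizer on $\mathbb Z$. By (3.12), $\hat k-k^0$ converges in law to this minimizer. So does the variable displayed in (b). On $\mathbb Z$, convergence in law is convergence in total variation. Since $|\theta_n|\le1/2$, this proves (b).

**Proof of (c).** Now $\ell\to0$. Let $s=\pm1$ be the sign of $\theta_n$, with $s=1$ if $\theta_n=0$. By Lemma 1(b), $\Pi_n(j)\ge1$ for $j\notin\{0,s\}$. By (3.10)–(3.12), both $\hat k$ and $k^*$ belong to $\{k^0,k^0+s\}$ with probability tending to one. The choice between these two values is decided by the signs of
$$1-2|\theta_n|+\ell^{3/2}\big(H_n(s)+o_P(1)\big)\qquad\text{and}\qquad1-2|\theta_n|+o_P(\ell^{3/2})$$
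respectively. Since $H_n(s)$ is asymptotically standard normal, (2.5) follows.

We also obtain (2.6) along the set $\{n:1-2|\theta_n|\ge\ell\}$, which has density one by Lemma 1(d). Finally, $\kappa/n=o(\ell^{3/2})$. So (2.5) and the last statement of Lemma 1(d) give $\liminf P(\hat k=k^0)=1/2$. ∎

### 3.3. Proof of the corollary

**Proof of (a).** By (F2), $(W_{k^0+j}\varepsilon)(x)\prec\kappa^{-1/2}$. So (3.5) and Lemma 2 give
$$k^0\big(r_n(x;k^0+j)-r_n(x;k^0)\big)-(S_j\varepsilon)(x)\prec(\eta|j|)^{1/2}.$$
Given the design, $j\mapsto(S_j\varepsilon)(x)$ is a two-sided walk with independent centred steps. Their fourth moments are bounded and their variances tend uniformly to $\sigma^2(x)$, in probability. With time scaled by $\ell$ and values by $\ell^{1/2}$, its conditional law therefore converges in probability to that of $\sigma(x)w$.

W.o.p. this walk involves only errors at points within $h_{2k^0}$ of $x$. These errors appear in $Q(j)$ only through the $O(\kappa)$ rows $i$ with $|X_i-x|\le2h_{2k^0}$. By (F2), deleting those rows changes $Q(j)$ by a term $\prec(\kappa|j|)^{1/2}$, which does not affect (3.10) or (3.14). After the deletion, the two processes are independent given the design.

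Hence they converge jointly, with $w$ independent of $G$. The limit in (a) is then $\sigma(x)w(Z)$, which has the law of $\sigma(x)|Z|^{1/2}N$.

**Proof of (b).** The step $\lceil R(\hat k^4/n)^{1/3}\rceil$, divided by $\ell$, tends in probability to a constant $T$ proportional to $R$. By (3.10), (3.12) and (3.14), $(\tilde k_R-k^0)/\ell$ converges in law to
$$Z+\frac T2\cdot\frac{-4ZT+G(Z-T)-G(Z+T)}{2T^2+G(Z-T)+G(Z+T)-2G(Z)} .$$
The denominator is positive because $Z$ is the unique minimizer. Since $G(t)=o(|t|)$, this variable tends to zero almost surely as $T\to\infty$. ∎

## References

AZADKIA M. (2019): Optimal choice of $k$ for $k$-nearest neighbor regression, arXiv:1909.05495.

BARREIRO-URES D., CAO R. and FRANCISCO-FERNÁNDEZ M. (2021): Bagging cross-validated bandwidth selection in nonparametric regression estimation with applications to large-sized samples, arXiv:2105.04134.

BILLINGSLEY P. (1968): Convergence of Probability Measures, Wiley, New York.

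BOUCHERON S., BOUSQUET O. and LUGOSI G. (2005): Theory of classification: a survey of some recent advances, ESAIM Probability and Statistics 9, 323–375.

CHERNOFF H. (1964): Estimation of the mode, Annals of the Institute of Statistical Mathematics 16, 31–41.

COLLOMB G. (1979): Estimation de la régression par la méthode des $k$ points les plus proches avec noyau: quelques propriétés de convergence ponctuelle, Lecture Notes in Mathematics 821, 159–175.

COLLOMB G., SARDA P. and VIEU P. (1985): Weak pointwise consistency of the cross validatory window estimate in non parametric regression estimation, Commentationes Mathematicae Universitatis Carolinae 26, 789–798.

DE JONG P. (1987): A central limit theorem for generalized quadratic forms, Probability Theory and Related Fields 75, 261–277.

GROENEBOOM P. (1989): Brownian motion with a parabolic drift and Airy functions, Probability Theory and Related Fields 81, 79–109.

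HALL P. (1984): Asymptotic properties of integrated square error and cross-validation for kernel estimation of a regression function, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 67, 175–196.

HALL P. and MARRON J.S. (1987): Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation, Probability Theory and Related Fields 74, 567–581.

HÄRDLE W., HALL P. and MARRON J.S. (1988): How far are automatically chosen regression smoothing parameters from their optimum?, Journal of the American Statistical Association 83, 86–95.

HENZE N. (1987): On the fraction of random points with specified nearest-neighbour interrelations and degree of attraction, Advances in Applied Probability 19, 873–895.

KIM J. and POLLARD D. (1990): Cube root asymptotics, Annals of Statistics 18, 191–219.

LI K.-C. (1984): Consistency for cross-validated nearest neighbor estimates in nonparametric regression, Annals of Statistics 12, 230–240.

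LI K.-C. (1987): Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set, Annals of Statistics 15, 958–975.

MACK Y.P. (1981): Local properties of $k$-NN regression estimates, SIAM Journal on Algebraic and Discrete Methods 2, 311–323.

MAILLARD G. (2021): Local asymptotics of cross-validation in least-squares density estimation, arXiv:2106.09962.

OUYANG D., LI D. and LI Q. (2006): Cross-validation and non-parametric $k$ nearest-neighbour estimation, Econometrics Journal 9, 448–471.

SCHILLING M.F. (1986): Mutual and shared neighbor probabilities: finite- and infinite-dimensional results, Advances in Applied Probability 18, 388–405.

WHITTLE P. (1960): Bounds for the moments of linear and quadratic forms in independent variables, Theory of Probability and its Applications 5, 302–305.
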